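# Instance-optimal learning of Bayesian networks with small separators: the Fractional Tiling algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare a learner that knows nothing about a discrete Bayesian network with an oracle that knows its graph and all its tables. The oracle lacks only the correspondence between the $n$ nodes and the columns of the data. Suppose the skeleton has sublinear separators, as forests, grids, planar graphs and graphs of bounded treewidth do. For any fixed $\varepsilon,\eta>0$ we give a polynomial-time algorithm whose expected Kullback–Leibler error from $(1+\varepsilon)N$ cases exceeds the oracle's error from $N$ cases by at most $\eta n$. This holds for every such network and every $N$ above a constant independent of $n$. It needs no degree bound, faithfulness, positivity or decay of correlations.

The algorithm's $O(n)$ edges include all but a small multiple of $n$ of the edges of given minimum association that the oracle can shortlist. Under bounded degree and a faithfulness margin, a pruning step brings the structural Hamming distance between patterns within a constant factor of the oracle's, plus $\eta n$. The exponent of the running time depends on the accuracy. Exact maximization of penalized likelihood has no such structural guarantee, and no learner matches the oracle on all networks of bounded in-degree.

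**Keywords:** Bayesian networks · Structure learning · Sample complexity · Instance optimality

## 1. Introduction

Tsamardinos, Brown and Aliferis (2006) introduced Max-Min Hill-Climbing (MMHC), which selects candidate neighbors for each variable and then searches among them. They proved the selection correct when all independence tests return the right answer. Behavior on limited data was studied by experiment, using large networks made by tiling copies of small ones. In one experiment they report, 81% of the edges among about 10,000 variables were found from 1000 cases.

Such experiments cannot say whether the remaining errors are the fault of the algorithm or of the data. Minimax bounds cannot say either, since they describe the hardest network in a class. What one would like is a single efficient algorithm that does about as well as any other, on the network at hand and at the sample size at hand.

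We construct such an algorithm, *Fractional Tiling* (FT), for networks with small separators. Its competitor is an oracle with unlimited computation that knows the distribution $P$ up to a relabeling of the variables. This oracle is at least as good as any algorithm that ignores the names of the variables, however that algorithm was tuned to $P$.

Write $R^*(P,N)$ for the oracle's expected Kullback–Leibler error from $N$ cases. Our main result (Theorem 1) holds for every discrete distribution $P$ and all $N$ above a constant. From $(1+\varepsilon)N$ cases, FT returns a Bayesian network $\hat P$ of bounded in-degree with

$$\mathbb E\,\mathrm{KL}(P\|\hat P)\le R^*(P,N)+\frac4\varepsilon\,C_L(P)+\eta n .$$

Here $C_L(P)$ is the information lost by the best division of the variables into groups of size at most $L$. The running time is polynomial for fixed $L,\varepsilon,\eta$. For planar skeletons over a fixed alphabet, for example, $C_L(P)=O(n/\sqrt L)$ whatever the tables are. The last two terms can then be made an arbitrarily small multiple of $n$. Theorems 2 and 3 carry the comparison over to edges and to structural Hamming distance, under the margin conditions stated there.

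Sharp thresholds in related problems are usually proved by computing the optimal threshold and then meeting it. That route relies on independence between distant parts of the model, which hubs and long-range correlations destroy. Our proof never computes $R^*$. It shows that a convex relaxation has nearly the oracle's *cumulative* prediction loss, and that the relaxation can be rounded to a sparse network at almost no cost. No learner beats the oracle at any sample size, so the two must be close at most sample sizes.

Sections 3–6 present the algorithms and their guarantees. Section 7 discusses earlier work, and Sections 8 and 9 give the negative results. Proofs are in the appendices.

## 2. Background

The variables are indexed by $V=\{1,\dots,n\}$ and take values in $[r]=\{1,\dots,r\}$, where $r\ge2$ is fixed. Zero probabilities are allowed. Logarithms are natural, and $H$ and $I$ denote entropy and mutual information. Training cases $X^1,X^2,\dots$ are independent draws from the distribution being learned.

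A distribution is *Markov* to a directed acyclic graph (DAG) if it is the product of the conditional distributions of the nodes given their parents. The *skeleton* of a DAG is its underlying undirected graph. A triple $u-w-v$ is *unshielded* if $u$ and $v$ are not adjacent, and is a *collider* if $u\to w\leftarrow v$. The *pattern* is the skeleton with the unshielded colliders oriented. It determines the Markov equivalence class (Verma & Pearl, 1990). The *structural Hamming distance* (SHD) between two partially directed graphs is the number of pairs of nodes on which they differ.

For any DAG $G$ with parent sets $Z_v$, put

$$\Lambda_P(G)=\sum_v H_P(X_v\mid X_{Z_v}).$$

The best network with graph $G$ has Kullback–Leibler error $\Lambda_P(G)-H(P)$.

**Definition 1 (Oracle).** Let $\pi$ be a uniformly random permutation of $V$, and let $P^\pi$ be $P$ with its variables renamed by $\pi$. An *oracle* is any randomized procedure that knows $P$ and receives $N$ cases from $P^\pi$, but does not see $\pi$. We write $R^*(P,N)$ for the least value of $\mathbb E\,\mathrm{KL}(P^\pi\|Q)$ over oracles that output a distribution $Q$.

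In this experiment let $h_t=H(X^{t+1}\mid X^1,\dots,X^t)$. The cases are exchangeable, so $h_t$ is nonincreasing, and $0\le h_t\le n\log r$. The posterior predictive distribution minimizes expected logarithmic loss. Hence

$$R^*(P,t)=h_t-H(P),\qquad \sum_{t<T}R^*(P,t)=I(\pi;X^1,\dots,X^T).\tag{1}$$

In particular, if $P$ has $\Omega$ distinct relabelings, then

$$R^*(P,N)\le\frac{\log\Omega}{N+1}.\tag{2}$$

**Definition 2 (Tiling defect).** For $1\le L\le n$,

$$C_L(P)=\min\Big\{\sum_i H(X_{A_i})-H(P)\Big\},$$

where the minimum is over partitions of $V$ into sets $A_i$ of size at most $L$.

A graph has *$(s,\alpha)$-separators*, where $0\le\alpha<1$, if every subgraph on $k$ nodes can be split by deleting at most $sk^\alpha$ nodes into two mutually nonadjacent parts of at most $2k/3$ nodes each. This is what we mean by sublinear separators. Examples are graphs of bounded treewidth, planar graphs (Lipton & Tarjan, 1979), graphs excluding a fixed minor (Alon, Seymour & Thomas, 1990) and grids of fixed dimension (Miller et al., 1997).

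**Proposition 1.** *Let $P$ be Markov to $G$.*

1. *If $V$ is divided into tiles of size at most $L$, and only $j$ nodes have a parent outside their own tile, then $C_L(P)\le j\log r$.*
2. *If the skeleton of $G$ has $(s,\alpha)$-separators, then $C_L(P)\le c_{s,\alpha}\,nL^{\alpha-1}\log r$.*
3. *Marginalizing out variables does not increase $C_L$.*

No degree bound is needed. By the third statement, a constant fraction of the variables may also be hidden.

## 3. The Fractional Tiling algorithm

Fix a large integer $g$. A *tile* is a pair $e=(A,\tau)$ with $A\subseteq V$, $1\le|A|\le L$ and $\tau\in\Gamma_A$. Here $\Gamma_A$ is the set of distributions on $[r]^A$ whose entries are positive multiples of $1/g$. The loss of the tile on a case $x$ is $\ell_e(x)=-\log\tau(x_A)$. We write $e\ni v$ when $v\in A$.

A *fractional tiling* is a point of the polytope

$$\mathcal K=\Big\{q\ge0:\ \sum_{e\ni v}q(e)=1\text{ for every }v\in V\Big\}.$$

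It gives each variable a probability distribution on the tiles containing it. One fractional tiling is

$$q_0(A,\tau)=\Big[L\tbinom{n-1}{|A|-1}|\Gamma_A|\Big]^{-1}.$$

Let $D(q'\|q)=\sum_e\big(q'(e)\log\frac{q'(e)}{q(e)}-q'(e)+q(e)\big)$. On the first $t$ cases, a fractional tiling receives the strictly convex score

$$\Psi_t(q)=D(q\|q_0)+\sum_{i=1}^t\sum_e q(e)\,\ell_e(X^i).$$

The first term favors spreading weight over all tiles that explain the data equally well. The constraints make the tiles compete for variables.

**Algorithm 1: FT.** The input is $N+2W$ cases, where $W=\lfloor\varepsilon N/2\rfloor$. The last $W$ cases are held out. The constants $g$ and $J$ are set in Appendix A.

*Phase I: weigh the tiles.*

1. Draw $t$ uniformly from $\{N,\dots,N+W-1\}$.
2. Compute the minimizer $q_t$ of $\Psi_t$ over $\mathcal K$.

*Phase II: grow candidate sets.*

3. Draw a uniformly random order $\prec$ on $V$. Set $Z_v=\emptyset$ for all $v$.
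4. Repeat $J$ times. Each $v$ independently draws a tile $(A,\tau)\ni v$ with probability $q_t(A,\tau)$. Then, simultaneously for all $v$,
$$Z_v\leftarrow\Big(A\cup\bigcup_{u\in A}Z_u\Big)\cap\{u:u\prec v\}.$$

*Phase III: fit the tables.*

5. Return the network $\hat P$ with parent sets $Z_v$ and add-one estimates of the tables from the held-out cases. Return also its skeleton $F$.

The sets $Z_v$ only grow, because $v\in A$. Each round multiplies $\max_v(|Z_v|+1)$ by at most $L$, so all in-degrees are less than $K=L^J$.

**Theorem 1.** *Fix $r$, $L$ and $\varepsilon,\eta\in(0,1]$. There are constants $g,J,N_0$, depending only on these, such that for every $n\ge L$, every distribution $P$ on $[r]^n$ and every $N\ge N_0$, FT uses at most $(1+\varepsilon)N$ cases and*

$$\mathbb E\,\mathrm{KL}(P\|\hat P)\le R^*(P,N)+\frac4\varepsilon\,C_L(P)+\eta n .$$

Choosing $L$ by Proposition 1 gives the following. (When $n<L$, use $L=n$, for which the defect is zero.)

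**Corollary 1.** *Fix $r,s,\alpha,\varepsilon,\eta$. There are a polynomial-time algorithm and a constant $N_0$ such that, for every Bayesian network whose skeleton has $(s,\alpha)$-separators and every $N\ge N_0$, the expected error from $(1+\varepsilon)N$ cases is at most $R^*(P,N)+\eta n$.*

The algorithm thus benefits from any regularity that benefits the oracle. As a simple example, take a forest of $k$ stars in which the leaves of each star share a table. Then $\Omega\le n^kk^n$. If $k=n^{o(1)}$, (2) shows that the error per variable can be made arbitrarily small with $o(\log n)$ cases. The algorithm is not told that the network has hubs.

## 4. Candidate parents and children

The selection phase of MMHC judges a pair by its minimum association over conditioning sets. We use the same notion, with mutual information as the measure:

$$E_\mu(P)=\big\{\{u,v\}: I(X_u;X_v\mid X_Z)\ge\mu\text{ for all }Z\subseteq V\setminus\{u,v\}\big\}.$$

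If $P$ is Markov to $G$ and $\mu>0$, every pair in $E_\mu(P)$ is an edge of $G$. Under faithfulness, the union of these sets over $\mu>0$ is the whole skeleton.

The graph $F$ has at most $Kn$ edges. The next theorem compares it with a list made by the oracle, which may be far longer.

**Theorem 2.** *Fix $r,L,\varepsilon,\eta$ as in Theorem 1, and fix $\mu>0$. There are $b>0$ and $N_1$ such that the following holds for every $n\ge L$, every $P$ and every $N\ge N_1$. Run FT on cases from $P^\pi$. Let any oracle use the first $N$ of them to output a list $F^*$ of at most $ne^{bN}$ pairs. Then*

$$\mathbb E\,\big|\big(F^*\cap E_\mu(P^\pi)\big)\setminus F\big|\le\frac1\mu\Big(\frac4\varepsilon\,C_L(P)+\eta n\Big).$$

When the right side is small, FT has nearly the oracle's sensitivity on $E_\mu$, and it finds nearly all of the *same* edges. This holds also at sample sizes where only part of the network can be recovered.

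## 5. The FT-Prune algorithm

To obtain a pattern, we remove false candidates and orient colliders by the usual constraint-based rules (Spirtes, Glymour & Scheines, 2000). The procedure takes a degree bound $d$, a margin $\mu$ and a large constant $B$.

**Algorithm 2: FT-Prune.**

1. Run Phases I and II of FT. Delete from $F$ all edges at nodes of degree greater than $B$, obtaining $F'$. Let $S_u$ be the set of nodes within distance two of $u$ in $F'$.
2. For $v\in S_u\setminus\{u\}$, call $Z\subseteq S_u\setminus\{u,v\}$ a *separator for $u,v$ at $u$* if $|Z|\le d^2$ and the empirical value of $I(X_u;X_v\mid X_Z)$ on the held-out cases is below $\mu/2$. Delete every edge that has a separator at one of its ends.
3. Delete all edges at nodes that still have more than $d$ neighbors.
4. For each unshielded triple $u-w-v$, put arrowheads at $w$ on both edges if some separator for $u,v$, at either end, omits $w$. An edge that receives two arrowheads is left undirected.

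The guarantee is proved in Appendix B under three assumptions:

1. $P$ is Markov to a DAG $G$ in which every node has at most $d$ neighbors.
2. Every edge of $G$ lies in $E_\mu(P)$.
3. For every unshielded triple $u-w-v$, we have $I(X_u;X_v\mid X_Z)\ge\mu$ for each $Z\subseteq V\setminus\{u,v\}$ of size at most $d^2$ that contains $w$ if the triple is a collider and omits $w$ otherwise.

Let $S^*(P,N)$ be the least expected SHD from the relabeled true pattern that an oracle can attain with $N$ cases.

**Theorem 3.** *Fix $r,L,\varepsilon,\eta,d,\mu$. The constants of FT-Prune and a constant $N_2$ can be chosen so that, for all $n\ge L$, all $N\ge N_2$ and all networks satisfying Assumptions 1–3, the output from $(1+\varepsilon)N$ cases satisfies*

$$\mathbb E\,\mathrm{SHD}\le4(d+1)^4\Big(S^*(P,N)+\frac{4\,C_L(P)}{\varepsilon\mu}\Big)+\eta n .$$

Consider such networks with $(s,\alpha)$-separators. If the oracle reaches SHD $o(n)$ from $N\to\infty$ cases, then SHD below any fixed multiple of $n$ is reached in polynomial time from $(1+\varepsilon)N$ cases. In this sense, neither ignorance of the network nor limited computation changes the leading constant of the sample complexity.

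## 6. Time complexity of the algorithms

For fixed parameters there are $O(n^L)$ tiles, and their losses take $O(Nn^L)$ operations to compute. Phase I minimizes a separable convex function under $n$ linear equations. Phase II makes $Jn$ random draws. Phase III fits $n$ tables of constant size, and FT-Prune performs $O(n)$ tests.

The proofs use the exact minimizer $q_t$, but an approximation suffices. All coordinates in $\mathcal K$ are at most one, so $\Psi_t$ is 1-strongly convex there. The ellipsoid method therefore finds a feasible point within $\ell_1$ distance $\xi/(Jn)$ of $q_t$ in time polynomial in $n^L$, $N$ and $\log(1/\xi)$.

The draws made from this point can be coupled to the exact draws except with probability $\xi$. On the exceptional event, the conditional expected error in Theorem 1 is at most $n(\log r+1)$, by Lemma 1. The quantity in Theorem 2 is at most $|E_\mu|\le n(\log r)/\mu$. Taking $\xi=\eta/(4\log r+4)$ therefore costs at most $\eta n/4$ and $\eta n/(4\mu)$ respectively, and the proofs leave this much room. The total time is $n^{O(L)}N^{O(1)}$.

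## 7. Related work

Restricting attention to candidate sets goes back to Sparse Candidate (Friedman, Nachman & Pe'er, 1999) and MMHC. The tiled benchmarks of Tsamardinos, Brown and Aliferis (2006) suggested Definition 2. We use tilings as a device for approximation inside the learner.

Efficient learners with logarithmic sample size are known for bounded-degree factor graphs (Abbeel, Koller & Ng, 2006) and Ising models (Bresler, 2015). For trees, the Chow–Liu algorithm is nearly minimax optimal (Bhattacharyya et al., 2021). Lower bounds are given by Santhanam and Wainwright (2012), by Ghoshal and Honorio (2017) and, for approximate recovery, by Scarlett and Cevher (2016). Misra, Vuffray and Lokhov (2020) match the Gaussian lower bound up to a constant factor. These results concern the worst case over a class.

The closest results with sharp constants are on database alignment (Cullina, Mittal & Kiyavash, 2018). Wang and Hu (2026) treat several databases and reach the threshold for almost exact matching in polynomial time. That threshold is governed by the multivariate mutual information used for clustering by Chan et al. (2016). Gaussian databases with unknown covariance are studied in arXiv:2612.35029. In our terms, these models consist of independent, identically distributed tiles. Our theorems allow tiles that differ, depend on one another and are not specified in advance. Lee et al. (2025) determine recovery curves for known, sufficiently dense graphs planted in independent noise.

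The comparison with an oracle that knows the truth up to a permutation comes from compound decision theory (Robbins, 1951). Orlitsky and Suresh (2015) and Valiant and Valiant (2016) used it for one variable with many values, where the values are permuted. Here the variables are permuted, and what must be learned is their dependence.

Several of our tools are borrowed:

- Entropic updates over combinatorial polytopes are from online learning (Helmbold & Warmuth, 2009; Koolen, Warmuth & Kivinen, 2010). For tiles of size two, Phase I resembles the scaling approximation of the permanent (Linial, Samorodnitsky & Wigderson, 2000).
- Identity (1) is standard (Yang & Barron, 1999). Comparing two ordered curves through their areas is familiar from coding theory (Méasson, Montanari & Urbanke, 2008).
- Conditioning until entropy stops falling is the idea of correlation rounding (Raghavendra & Tan, 2012).
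- The division into regions in Proposition 1 follows Frederickson (1987).

The main new step is Lemma 3. It is a constructive form of Shearer's inequality (Chung et al., 1986) in which the fractional cover may depend on the observed case.

## 8. Score maximization vs. FT

One might expect that optimizing a standard score exactly would do as well as FT. It does not. Call a score a *penalized likelihood* if it is the maximized log-likelihood minus a penalty that depends on the graph only through its in-degrees. For binary variables this includes AIC, BIC and their versions with any penalty weight.

**Theorem 4.** *For every $c>0$ there is a network on four binary variables whose $n/4$ disjoint copies satisfy Assumptions 1–3, have $C_4=0$, and have the following properties as $n\to\infty$.*

1. *$S^*(P,\lceil10\log n\rceil)=o(n)$. Hence, for any fixed $\eta>0$, FT-Prune has expected SHD at most $(\eta+o(1))n$ from $2\lceil10\log n\rceil$ cases.*
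2. *From $\lceil c\log n\rceil$ cases, the pattern of any DAG maximizing a penalized likelihood has expected SHD at least $(1/8-o(1))n$.*

The gap in sample size is therefore an unbounded factor. In the example, a weak edge joins two variables that strong edges already place in the same tile. The score nevertheless makes that edge compete with chance associations from the whole data set.

## 9. Limitations

The defect term in Theorem 1 cannot be dropped, even with unlimited computation.

**Theorem 5.** *For every learner and every large even $n$, there is a binary network of in-degree nine with the following property. For $N=4\lfloor\log_2n\rfloor$, the learner's expected error from $2N$ cases is at least $R^*(P,N)+(1/4-o(1))\,n\log2$.*

For tiles joined by many arbitrary edges, Theorem 1 applies only with the defect bound of Proposition 1(1), which need not be small. All our guarantees are per variable and do not give exact recovery. Theorem 3 concerns patterns. Tsamardinos, Brown and Aliferis compare completed patterns, in which one mistaken collider can alter many distant orientations.

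Finally, the exponent of $n$ grows with $L$, and our bound on $K$ is doubly exponential in $L$. The constants $N_0,N_1,N_2$ are larger still. We make no claim about practical performance.

## 10. Conclusion

For Bayesian networks with sublinear separators, knowing the whole model up to the names of the variables gives almost no advantage in prediction error per variable, once the learner has slightly more data. One convex program and a bounded number of sampling rounds make up the difference. With margins, and with bounded degree for patterns, the comparison extends to structure. It remains open whether the exponent of the running time can be made independent of the accuracy for faithful networks.

## Appendix A: Proofs of Theorems 1 and 2

Set $\zeta=\varepsilon\eta/32$. Choose $g>r^L$, then $\beta\in(0,1)$, then $J$, so that

$$-\log\Big(1-\frac{r^L}{g}\Big)\le\zeta,\qquad(1-\beta)^{-L}-1\le\frac\zeta2,\qquad\Big(\frac r\beta\Big)^{L+1}\sqrt{\frac{\log r}{2J}}\le\frac\zeta2.\tag{3}$$

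For a strictly positive $q\in\mathcal K$ and a case $x$, define

$$\Phi(q,x)=\min_{q'\in\mathcal K}\Big\{D(q'\|q)+\sum_eq'(e)\,\ell_e(x)\Big\}.$$

**Lemma 1.** *Let $G$ have in-degree at most $k$, and let $\hat P$ have graph $G$ and add-one tables estimated from $m$ independent cases of $P$. Then*

$$\mathbb E\,\mathrm{KL}(P\|\hat P)\le\Lambda_P(G)-H(P)+nr^{k+1}/m .$$

**Proof:** The divergence equals $\Lambda_P(G)-H(P)$ plus the sum, over nodes and parent values $z$, of $P(z)\,\mathrm{KL}(P(\cdot|z)\|\hat P(\cdot|z))$.

A binomial variable $Y$ with parameters $j,p$ satisfies $\mathbb E\,(Y+1)^{-1}\le((j+1)p)^{-1}$. Suppose $z$ occurs $j$ times. By Jensen's inequality, the expected divergence at $z$ is then at most $\log\frac{j+r}{j+1}\le\frac r{j+1}$. Apply the binomial bound again, now to $j$. Each of the at most $nr^k$ terms has expectation at most $r/(m+1)$. ∎

**Lemma 2 (Cumulative loss).** *Let the cases come from $P^\pi$, with $\pi$ uniform. There is a constant $c_1=c_1(r,L,g)$ such that, for every $T$,*

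$$\sum_{t<T}\mathbb E\,\Phi(q_t,X^{t+1})\le\sum_{t<T}h_t+T\big(C_L(P)+\zeta n\big)+c_1n .$$

**Proof:** *Telescoping.* The point $q_0$ is strictly positive, and $y\log y$ has slope $-\infty$ at zero. So $q_t$ is strictly positive, and the gradient of $\Psi_t$ at $q_t$ is orthogonal to $q-q_t$ for all $q\in\mathcal K$. The Bregman divergence of $\Psi_t$ is $D$. Hence $\Psi_t(q)=\Psi_t(q_t)+D(q\|q_t)$ on $\mathcal K$. Adding the loss of the next case and minimizing gives

$$\Psi_{t+1}(q_{t+1})=\Psi_t(q_t)+\Phi(q_t,X^{t+1}).$$

Since $\Psi_0(q_0)=0$,

$$\sum_{t<T}\Phi(q_t,X^{t+1})=\min_{q\in\mathcal K}\Psi_T(q).\tag{4}$$

*A comparison point.* Let $A_1,\dots,A_M$ attain $C_L(P)$. Each marginal $P_{A_i}$ has an approximation $\tau_i\in\Gamma_{A_i}$ with $\tau_i\ge(1-r^L/g)P_{A_i}$. To obtain it, take numerators $\lfloor(g-r^L)P_{A_i}(x)\rfloor+1$ and increase them until they sum to $g$.

Let $\mathcal T$ be the unordered set of tiles $(A_i,\tau_i)$ after renaming by $\pi$. Write $\mathbf X=(X^1,\dots,X^T)$ and

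$$q^*(e)=\Pr(e\in\mathcal T\mid\mathbf X).$$

Every variable lies in exactly one tile of $\mathcal T$, so $q^*\in\mathcal K$. By the tower property and (3), the loss part of $\Psi_T(q^*)$ has expectation

$$T\sum_i\mathbb E_P\big[-\log\tau_i(X_{A_i})\big]\le T\big(H(P)+C_L(P)+\zeta n\big).\tag{5}$$

*Its divergence from $q_0$.* Put $c_0=\log L+r^L\log g$. Then $-\log q_0(A,\tau)\le(|A|-1)\log n+c_0$. Also

$$\sum_e q^*(e)=M,\qquad\sum_e q^*(e)(|A|-1)=n-M,\qquad\sum_e q_0(e)\le n.$$

The entropy of a random set is at most the sum of the entropies of its membership indicators. An indicator with mean $p$ has entropy at most $p-p\log p$. Therefore

$$H(\mathcal T\mid\mathbf X)\le\mathbb E\sum_e\big(q^*(e)-q^*(e)\log q^*(e)\big),$$

and it follows that

$$\mathbb E\,D(q^*\|q_0)\le(n-M)\log n-H(\mathcal T\mid\mathbf X)+(c_0+1)n .$$

The partition underlying $\mathcal T$ is uniform on at least $n!/(M!\prod_i|A_i|!)$ possibilities. Using $n!\ge(n/e)^n$, $M!\le n^M$ and $\prod_i|A_i|!\le L^n$, we get

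$$H(\mathcal T)\ge(n-M)\log n-(1+\log L)n.$$

With $c_1=c_0+2+\log L$, we conclude that

$$\mathbb E\,D(q^*\|q_0)\le I(\mathcal T;\mathbf X)+c_1n\le I(\pi;\mathbf X)+c_1n.\tag{6}$$

By (1), $I(\pi;\mathbf X)=\sum_{t<T}h_t-TH(P)$. Substitute $q^*$ in (4) and add (5) and (6). ∎

**Lemma 3 (Rounding).** *Let $P$ be any distribution on $[r]^n$, let $q\in\mathcal K$ be strictly positive, and fix any order $\prec$. The DAG $G$ produced by Line 4 of FT from $q$ satisfies*

$$\mathbb E\,\Lambda_P(G)\le\mathbb E_{X\sim P}\,\Phi(q,X)+\zeta n .$$

**Proof:** *Duality.* For $p>0$, $p'\ge0$ and real $y$,

$$p'y\le\Big(p'\log\frac{p'}p-p'+p\Big)+p(e^y-1).$$

Let $\theta_v$, $v\in V$, be positive numbers, and let $q'\in\mathcal K$. For each tile $e=(A,\tau)$, apply the inequality with $p=q(e)$, $p'=q'(e)$ and $y=\log\big(\tau(x_A)/\prod_{v\in A}\theta_v\big)$. Sum over tiles, use $\sum_{e\ni v}q'(e)=1$, and minimize over $q'$. This gives

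$$-\sum_v\log\theta_v\le\Phi(q,x)+\sum_eq(e)\Big(\frac{\tau(x_A)}{\prod_{v\in A}\theta_v}-1\Big).\tag{7}$$

*A round with little progress.* Let $\lambda_j$ be the expectation of $\Lambda_P$ after $j$ rounds. Parent sets only grow, so $n\log r\ge\lambda_0\ge\dots\ge\lambda_J\ge0$. Fix $j<J$ with $\lambda_j-\lambda_{j+1}\le(n\log r)/J$, and condition on the sets $Z_v$ after $j$ rounds.

For a tile $e=(A,\tau)$, let $U=A\cup\bigcup_{u\in A}Z_u$. For $v\in U$, let $U_v=\{u\in U:u\prec v\}$. Define

$$a_v(x)=P(x_v\mid x_{Z_v}),\qquad b_{v,e}(x)=P(x_v\mid x_{U_v}).$$

Conditional distributions given null events are chosen arbitrarily. If $v\in A$, then $U_v\supseteq Z_v$, and $U_v$ is the next parent set of $v$ in the event that $v$ draws $e$. Put

$$\delta_{v,e}=H(X_v\mid X_{Z_v})-H(X_v\mid X_{U_v}).$$

Averaging over the first $j$ rounds gives

$$\mathbb E\sum_v\sum_{e\ni v}q(e)\,\delta_{v,e}=\lambda_j-\lambda_{j+1}.\tag{8}$$

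By the inequalities of Pinsker and Jensen,

$$\mathbb E_X|a_v(X)-b_{v,e}(X)|\le\sqrt{\delta_{v,e}/2}.\tag{9}$$

*Bounding the last term of (7).* The chain rule gives $P(x_U)=\prod_{u\in U}b_{u,e}(x)$. Consequently

$$\mathbb E_X\frac{\tau(X_A)}{\prod_{v\in A}b_{v,e}(X)}\le\sum_{x_A}\tau(x_A)\sum_{x_{U\setminus A}}\ \prod_{u\in U\setminus A}b_{u,e}(x)=1.\tag{10}$$

The inner sum equals one for every $x_A$, as is seen by summing out its variables from last to first in the order $\prec$.

Let $\tilde a_v=(1-\beta)a_v+\beta/r$, and define $\tilde b_{v,e}$ in the same way. On $[\beta/r,1]^A$, the partial derivatives of $1/\prod_vy_v$ are at most $(r/\beta)^{L+1}$ in absolute value. Moreover $\tau\le1$ and $\tilde b_{v,e}\ge(1-\beta)b_{v,e}$. So (9) and (10) yield

$$\mathbb E_X\frac{\tau(X_A)}{\prod_{v\in A}\tilde a_v(X)}\le(1-\beta)^{-L}+\Big(\frac r\beta\Big)^{L+1}\sum_{v\in A}\sqrt{\delta_{v,e}/2}.$$

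*Conclusion.* Use (7) with $\theta_v=\tilde a_v(x)$, and average over $X$ and the first $j$ rounds. Since $\tilde a_v$ is a conditional distribution of $x_v$ given $x_{Z_v}$, the left side has expectation at least $\lambda_j$. On the right side, $\sum_eq(e)\le n$ and $\sum_v\sum_{e\ni v}q(e)=n$. By Cauchy–Schwarz and (8),

$$\lambda_J\le\lambda_j\le\mathbb E\,\Phi(q,X)+n\big((1-\beta)^{-L}-1\big)+\Big(\frac r\beta\Big)^{L+1}\sqrt{\frac{n(\lambda_j-\lambda_{j+1})}2}.$$

By (3), the last two terms total at most $\zeta n$. ∎

**Proof of Theorem 1:** The minimizer $q_t$ is unique, the definitions are symmetric in the variables, and $\prec$ is uniform. So FT has the same expected error on every relabeling of $P$, and we may let the cases come from $P^\pi$ with $\pi$ uniform. For the analysis, extend the sequence of cases indefinitely.

For each $t\ge0$, let $G_t$ be the DAG that Phase II produces from $q_t$, and let $\Lambda_t=\mathbb E\,\Lambda_{P^\pi}(G_t)$. Fix an integer $m\ge r^{K+1}/\zeta$ and put

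$$\Delta_t=\Lambda_t+\zeta n-h_{t+m}.$$

Fitting $G_t$ on cases $t+1,\dots,t+m$ gives an estimator based on $t+m$ cases. By Lemma 1, its expected error is at most $\Lambda_t-H(P)+\zeta n$. By (1), that error is at least $h_{t+m}-H(P)$. Hence $\Delta_t\ge0$ for every $t$.

Apply Lemma 3 to $P^\pi$, conditionally on $\pi$, the first $t$ cases and the order. It gives $\Lambda_t\le\mathbb E\,\Phi(q_t,X^{t+1})+\zeta n$. Let $T=N+W$. Since $\sum_{t<T}(h_t-h_{t+m})\le mn\log r$, Lemma 2 gives

$$\sum_{t<T}\Delta_t\le T\big(C_L(P)+3\zeta n\big)+(c_1+m\log r)n\le T\big(C_L(P)+4\zeta n\big),$$

provided that $N\ge(c_1+m\log r)/\zeta$.

Take $N$ large enough that also $W\ge\max(m,\varepsilon N/3)$. Then $T/W\le4/\varepsilon$. The terms with $t<N$ are nonnegative and can be dropped, so

$$\frac1W\sum_{t=N}^{T-1}\Delta_t\le\frac4\varepsilon C_L(P)+\frac{\eta n}2.\tag{11}$$

By Lemma 1, the expected error of FT is at most the average over $N\le t<T$ of

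$$\Lambda_t+\zeta n-H(P)=\Delta_t+R^*(P,t+m).$$

Since $R^*(P,t+m)\le R^*(P,N)$, the theorem follows from (11). ∎

**Proof of Theorem 2:** Suppose $v$ has neighbors $u_1,\dots,u_k$ in $E_\mu$. Then

$$\log r\ge\sum_iI(X_v;X_{u_i}\mid X_{u_1},\dots,X_{u_{i-1}})\ge k\mu .$$

So $E_\mu$ has maximum degree at most $d_\mu=\lceil(\log r)/\mu\rceil$. Repeat the preceding proof with $m\ge r^{K+d_\mu+1}/\zeta$. This changes the required lower bound on $N$, but not the algorithm, and (11) remains true. Set $b=\varepsilon\eta/(24d_\mu)$.

Let $Y=F^*\cap E_\mu(P^\pi)$. Given $F^*$, the number of possible values of $Y$ is at most

$$\sum_{j\le d_\mu n}\frac{(ne^{bN})^j}{j!}\le\exp(d_\mu bNn+n).$$

Hence $H(Y\mid F^*)\le W\eta n/4$ once $N\ge24/(\varepsilon\eta)$.

For $t\ge N$, let $h'_t=H(X^{t+1}\mid X^1,\dots,X^t,F^*,Y)$. Given the first $N$ cases, $F^*$ is independent of the later ones. By the chain rule,

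$$\sum_{t=N}^{T-1}(h_{t+m}-h'_{t+m})\le H(Y\mid F^*)\le\frac{W\eta n}4.\tag{12}$$

Let $F_t$ be the skeleton of $G_t$. Add to $G_t$ every pair in $Y\setminus F_t$, directed according to $\prec$. The result is a DAG of in-degree at most $K+d_\mu$. By the definition of $E_\mu$, each added edge lowers $\Lambda_{P^\pi}$ by at least $\mu$.

Fit this DAG on cases $t+1,\dots,t+m$, which are independent of it given $\pi$. The fitted network depends only on the first $t+m$ cases, on $Y$ and on independent randomness. Its expected logarithmic loss on the next case is therefore at least $h'_{t+m}$. By Lemma 1,

$$h'_{t+m}\le\Lambda_t-\mu\,\mathbb E|Y\setminus F_t|+\zeta n .$$

Equivalently,

$$\mu\,\mathbb E|Y\setminus F_t|\le\Delta_t+h_{t+m}-h'_{t+m}.$$

Average over $N\le t<T$ and use (11) and (12). This gives $\mu\,\mathbb E|Y\setminus F|\le\frac4\varepsilon C_L(P)+\frac34\eta n$. ∎

## Appendix B: Proof of Theorem 3

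By symmetry we may again relabel at random. Let $E$ be the true skeleton. Nonadjacent nodes can be separated, so $E=E_\mu$.

*Missing candidates.* An oracle output with more than $dn$ edges has larger SHD than the empty graph. We may thus restrict attention to oracles whose skeleton $F^*$ has at most $dn\le ne^{bN}$ edges. Every edge of $E\setminus F^*$ counts toward the oracle's SHD. Theorem 2, with a parameter $\eta'$ in place of $\eta$, gives

$$\mathbb E|E\setminus F|\le S^*(P,N)+\frac{4C_L(P)}{\varepsilon\mu}+\frac{\eta'n}\mu.\tag{13}$$

At most $2Kn/B$ nodes have degree above $B$ in $F$. Hence $|E\setminus F'|\le|E\setminus F|+2dKn/B$.

*Test errors.* Call $u$ *reliable* if every conditional mutual information that could be tested at $u$ is estimated with error less than $\mu/2$. The number of these tests is bounded in terms of $B$ and $d$, and each involves at most $d^2+2$ variables. The held-out cases are independent of $F'$ given the network. Conditional mutual information is uniformly continuous on the probability simplex. So each node is unreliable with probability at most some $\gamma(W)$, where $\gamma(W)\to0$ uniformly in $n$ and $P$.

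Mark every node that is unreliable or is an end of an edge in $E\setminus F'$. Let $\rho(u)$ be the distance in $E$ from $u$ to the marked nodes.

*If $\rho(u)\ge2$, then $u$ has exactly its true neighbors after Step 2.* Its true edges lie in $F'$ and have reliable ends, so they survive by Assumption 2.

Let $v$ be nonadjacent to $u$. Let $Z$ be the set of neighbors of $u$ in the moral graph of the ancestral set of $\{u,v\}$. A common child of $u$ and $v$ cannot be an ancestor of either, so $v\notin Z$. By the moralization criterion (Lauritzen et al., 1990), $X_u$ and $X_v$ are independent given $X_Z$.

The set $Z$ lies within distance two of $u$ in $E$, so $|Z|\le d^2$. All true edges at $u$ and at its neighbors lie in $F'$, so $Z\subseteq S_u$. Thus $Z$ is a separator at $u$ whenever $v\in S_u$, and every false edge at $u$ is deleted.

*If $\rho(u)\ge3$, the same holds after Step 3.* Neither $u$ nor any of its neighbors has degree above $d$ after Step 2.

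*If $\rho(w)\ge4$, the arrowheads at $w$ are correct.* The node $w$ and its neighbors have correct neighborhoods, so the unshielded triples $u-w-v$ are the true ones. If the triple is a collider, the separator found above omits $w$, by Assumption 3. Otherwise, Assumption 3 and the reliability of $u$ and $v$ exclude any separator that omits $w$.

Every wrong pair therefore has an end with $\rho\le3$. It is also an edge of the true graph or of the output, and both have degree at most $d$. At most $(d+1)^3$ nodes lie within distance three of a given node. So the SHD is at most $2(d+1)^4$ times the number of marked nodes.

The expected number of marked nodes is at most

$$2\,\mathbb E|E\setminus F|+\frac{4dKn}B+\gamma(W)n .$$

Apply (13). Choose $\eta'$ small, which fixes $K$, then $B$ large, and finally $N_2$ large. ∎

## Appendix C: Remaining proofs

**Proof of Proposition 1:** We use $H(P)=\sum_vH(X_v\mid X_{\mathrm{Pa}(v)})$.

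(1) Expand the entropy of each tile by the chain rule in topological order. A node with all its parents in the tile contributes at most $H(X_v\mid X_{\mathrm{Pa}(v)})$. Any other node contributes at most $\log r$.

(2) Since $C_L\le n\log r$, we may assume that $L$ is large enough that $sk^\alpha\le k/12$ for all $k>L$. Start with the single region $V$. Split any region of size $k>L$ by a separator, and include the separator in both new regions. Each new region has size at most $3k/4$, and every edge remains inside some region.

Say that a region has level $j$ if its size lies in $((4/3)^jL,(4/3)^{j+1}L]$, and process the levels in decreasing order. Splitting all regions of level $j$ multiplies the total size by at most $1+s((4/3)^jL)^{\alpha-1}$. The final total size is thus $n+x$, where $x=O_{s,\alpha}(nL^{\alpha-1})$.

Call a node a boundary node if it lies in more than one region. There are at most $x$ of these, and at most $2x$ when counted with multiplicity. Let $\partial_i$ be the boundary nodes of region $i$ and $A_i$ its other nodes. All parents of nodes in $A_i$ lie in region $i$. Therefore

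$$H(X_{A_i})\le H(X_{\partial_i})+H(X_{A_i}\mid X_{\partial_i})\le|\partial_i|\log r+\sum_{v\in A_i}H(X_v\mid X_{\mathrm{Pa}(v)}).$$

Partition $V$ into the nonempty sets $A_i$ and the boundary singletons. This gives $C_L\le3x\log r$.

(3) The defect of a partition is the divergence of $P$ from the product of its block marginals. Marginalization cannot increase this divergence. ∎

**Proof of Theorem 4:** Let $a$ be a fair bit, and let $u,v$ be copies of $a$ flipped independently with probability $1/4$. For a small $\sigma>0$, let

$$\Pr(y=1\mid u,v)=\tfrac14+\tfrac u2+\sigma(2v-1).$$

*The assumptions hold.* At $\sigma=0$ the distribution is a positive, faithful Markov chain $v-a-u-y$, and its dependences persist for small $\sigma$. Assumptions 2 and 3 require only the following further dependences:

- $v$ and $y$ given $\{a\}$, $\{u\}$ or $\{a,u\}$, and $a$ and $y$ given $u$. In each case the conditional mean of $y$ varies with the other variable when $\sigma>0$.
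- $u$ and $v$ given $\{a,y\}$. The $2\times2$ table $\Pr(y=1\mid u,v)$ has determinant $-\sigma\ne0$.

Conditioning on other copies changes nothing. So Assumptions 1–3 hold with $d=2$ and some $\mu>0$.

(1) For small $\sigma$, the pairs $au$, $av$ and $uy$ have mutual information above $0.12$. Join all pairs whose empirical mutual information exceeds $0.11$. By the method of types, an independent pair is joined with probability at most $(N+1)^4e^{-0.11N}$. For $N=\lceil10\log n\rceil$ this is $o(1/n)$. Each copy is therefore a connected component with probability $1-o(1)$. Running independence tests inside the components of size four, and returning no other edges, gives expected SHD $o(n)$. Now apply Theorem 3 with $\varepsilon=1$.

(2) Let $N=\lceil c\log n\rceil$ and $I_0=I(v;y\mid u)$. Then $I_0\to0$ as $\sigma\to0$. Consider a bit $z$ with

$$\Pr(z=1\mid u,y)=\tfrac12+\kappa\,\big(y-\mathbb E[y\mid u]\big),\qquad0\le\kappa\le\tfrac12 .$$

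It is fair given $u$. So $I_1=I(z;y\mid u)$ equals the average divergence of this kernel from a fair bit. The quantity $I_1$ is continuous in $\kappa$ and vanishes at $\kappa=0$. At $\kappa=1/2$ it stays bounded away from zero as $\sigma\to0$. Choose $\sigma$ and $\kappa$ with $I_0<I_1<1/c$.

Fix one copy. With probability $1-o(1)$, its empirical distribution is within $o(1)$ of the true one. The roots of the other copies are independent columns of fair bits. By the method of types, each has the conditional type nearest to the kernel above with probability $e^{-N(I_1+o(1))}=n^{-cI_1-o(1)}$. Since $cI_1<1$, with probability $1-o(1)$ some root $z$ does. Its empirical value of $I(z;y\mid u)$ then exceeds that of $I(v;y\mid u)$.

On this event, suppose that no wrong pair meets the copy. Then the copy is a component of the maximizing DAG, and $y$ has parents $u,v$. Replace $v\to y$ by $z\to y$. This creates no cycle, preserves the in-degrees and increases the likelihood, which is a contradiction.

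So each of the $n/4$ copies meets a wrong pair with probability $1-o(1)$. A pair meets at most two copies, and the bound follows. ∎

**Proof of Theorem 5:** Let $n/2$ roots be independent fair bits. Let each other node be the parity of nine roots, with the parent sets chosen independently and uniformly among the $M=\binom{n/2}{9}$ possibilities. Put $T=2N+1$.

Two distinct parent sets give the same column on $T$ random cases with probability $2^{-T}$. Entropy is at least the negative logarithm of the collision probability. By Jensen's inequality, the entropy of one child's column given the root columns is therefore at least

$$-\log(2^{-T}+1/M)\ge T\log2-2^T/M=T\log2-o(1),$$

because $2^T\le2n^8$. The child's last value thus has entropy at least $\log2-o(1)$ given its earlier values and the root columns.

The children's columns are independent given the root columns. Hence every predictor of case $T$ from the earlier cases has average logarithmic loss at least $(1-o(1))\,n\log2$, whereas $H(P)=(n/2)\log2$. On some network of the family, the learner's expected error is at least $(1/2-o(1))\,n\log2$. By (2), every network has

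$$R^*(P,N)\le\frac{n\log n}N=\big(\tfrac14+o(1)\big)\,n\log2 .\qquad∎$$
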